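\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the Marriott--Qi--Shen theorems on nearby\\ critical points of isotropic Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two critical points above a level $u$ of a smooth, non-degenerate, isotropic Gaussian field on $\R^N$, $N\ge2$. Marriott, Qi and Shen proved that, as one point approaches the other, the two signs of its Hessian determinant become equally likely, and that at short range only the indices $N-1$ and $N$ survive as $u\to\infty$. We give a short, self-contained proof of both theorems, based on a rescaling of the Hessian that preserves its index. Their perturbation hypothesis on eigenvalues and eigenvectors is not needed. For the second theorem we obtain the rate $e^{-cu^2}$, uniformly over any ball on which the covariance is radially non-increasing.
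\end{abstract}

\section{Introduction}

Let $X$ be a smooth isotropic Gaussian field on $\R^N$. The index of a critical point of $X$ is the number of negative eigenvalues of the Hessian there, so that a non-degenerate local maximum has index $N$. We are concerned with the following question.

\medskip
\textit{Given a critical point above the level $u$, how is the index of a second, nearby critical point above $u$ distributed?}
\medskip

The question matters because, by Morse theory, the critical points above $u$ and their indices control the topology of the excursion set. On large scales, and under a decay condition on the covariance, the high maxima approach a Poisson process; see \cite{BH} and the references there. That limit does not describe what happens at short range.

Marriott, Qi and Shen \cite{MQS} answered the question in two theorems. As the distance tends to $0$, even and odd indices become equally likely. As $u\to\infty$, the indices below $N-1$ become negligible, uniformly on a ball where the covariance satisfies two inequalities. Their proof expands a conditional covariance matrix to second order in the distance, finds the eigenspaces of its singular limit, and follows the Hessian determinant through a perturbation of these eigenspaces. Besides smoothness and non-degeneracy, it assumes that the eigenvalues and eigenvectors have suitable expansions.

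We prove both theorems and their corollary under the same smoothness and non-degeneracy conditions, without the last assumption. Of the two inequalities we keep only the one saying that the covariance does not increase. The main simplification is to divide the row and the column of the Hessian that point along the pair by the square root of the distance. This preserves the index, and it makes the conditional law continuous down to distance $0$, where the matrix is block diagonal and almost surely invertible. The first theorem then reduces to the symmetry of one Gaussian variable. The second follows from a regression on one variable and Laplace's method.

Several ingredients come from earlier work. Short-range correlations of critical points, without a threshold, were studied in \cite{KA,BCW,AD,LL}. In particular, Aza\"is and Delmas \cite{AD} showed that close pairs predominantly have adjacent indices. Conditioning on divided differences is a classical device; see \cite{Cuz,GS}. The closest precedent for Section \ref{sec:rescale} is the work of Ladgham and Lachi\`eze-Rey \cite[Section 6.1]{LL}. They use this device in the plane and show that the two Hessian determinants are, to first order, opposite multiples of the product of a transverse second derivative and a longitudinal third derivative. From \cite{MQS} we keep the use of the non-negative square root of the covariance, and the idea of showing that the transverse Hessian is negative definite at the most likely configuration above the threshold.

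Section \ref{sec:setting} fixes the assumptions. Section \ref{sec:cov} constructs the rescaled Hessian and contains the only covariance computation. Sections \ref{sec:r} and \ref{sec:u} treat small distances and high thresholds, respectively. No result of the works above is used in the proofs.

\section{Basic Settings and Notations}\label{sec:setting}

Subscripts on $X$ denote partial derivatives, and $\bm e:=(0,\dots,0,1)^T\in\R^N$. When a symmetric matrix is part of a random vector, only its entries on and above the diagonal are listed. We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$. The following is Definition 2.3 of \cite{MQS}, except that we also allow $N=1$.

\begin{defn}\label{def:q}
A Gaussian field $X$ on $\R^N$ with $\Cov[X(\bm s),X(\bm t)]=R(\bm t-\bm s)=\rho(\|\bm t-\bm s\|^2)$ is \textbf{qualified} if
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item it is centered and $\rho(0)=1$;
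\item its first and second partial derivatives exist almost surely;
\item $\rho$ has a sixth derivative at $0$;
\item the vectors $(\nabla^2X(\bm t),\nabla X(\bm t),X(\bm t),\nabla X(\bm 0),X(\bm 0))$, for $\bm t\ne\bm 0$, and $(X_{111}(\bm 0),\nabla X(\bm 0))$ are non-degenerate.
\end{enumerate}
\end{defn}

Throughout, $X$ is qualified. Its law is invariant under all isometries of $\R^N$, including reflections. By (3), its spectral measure has finite sixth moments. Hence $X$ is three times continuously differentiable in mean square, and for multi-indices with $|\alpha|,|\beta|\le3$,
\begin{equation}\label{eq:cov}
\E[\partial^\alpha X(\bm t)\,\partial^\beta X(\bm s)]=(-1)^{|\beta|}\,\partial^{\alpha+\beta}R(\bm t-\bm s);
\end{equation}
see \cite[Section 5.5]{AT}. In particular, $\rho'(0)=-\frac12\Var[X_1(\bm 0)]<0$. Since $R$ is even, the derivatives of odd order at a point are independent of the derivatives of even order at that point, including the value of $X$.

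For a symmetric matrix $M$, let $\phi_k(M):=|\det M|$ if $M$ has exactly $k$ negative eigenvalues, and $\phi_k(M):=0$ otherwise. The function $\phi_k$ is continuous, because the index is locally constant wherever $\det M\ne0$. For $u\in\R$, $0\le k\le N$ and $\bm t\ne\bm 0$, define
\begin{equation}\label{eq:f}
f_{u,k}(\bm t):=c_u(\bm t)\,\E\big[\phi_k(\nabla^2X(\bm t));\,X(\bm t)>u,\ X(\bm 0)>u\ \big|\ \nabla X(\bm t)=\nabla X(\bm 0)=\bm 0\big],
\end{equation}
where, with $p_Y$ denoting the density of $Y$,
$$c_u(\bm t):=\frac{p_{\nabla X(\bm t),\nabla X(\bm 0)}(\bm 0,\bm 0)}{P(X(\bm 0)>u)\,p_{\nabla X(\bm 0)}(\bm 0)}>0.$$
These are the functions of \cite[Section 4.1]{MQS}. Formula \eqref{eq:f} is the Kac--Rice density of the critical points of index $k$ above $u$, given $\nabla X(\bm 0)=\bm 0$ and $X(\bm 0)>u$. By isotropy, it depends on $\bm t$ only through $\|\bm t\|$.

\section{Covariance Structure}\label{sec:cov}

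\subsection{The rescaled Hessian}\label{sec:rescale}

For $r\ge0$, define the mean square integrals
$$\Delta_r:=\int_0^1\nabla X_N(sr\bm e)\,ds,\qquad W_r:=\int_0^1s\,\nabla X_{NN}(sr\bm e)\,ds.$$
Both are mean square continuous in $r\in[0,\infty)$. Integrating the $s$-derivatives of $\nabla X(sr\bm e)$ and $s\nabla X_N(sr\bm e)$ over $[0,1]$ gives
\begin{equation}\label{eq:taylor}
\nabla X(r\bm e)=\nabla X(\bm 0)+r\Delta_r,\qquad \nabla X_N(r\bm e)=\Delta_r+rW_r.
\end{equation}
Put $G_r:=(\nabla X(\bm 0),\Delta_r)$. For $r>0$ this is an invertible linear image of $(\nabla X(\bm 0),\nabla X(r\bm e))$, while $G_0$ is a subvector of $(\nabla X(\bm 0),\nabla^2X(\bm 0))$. By (4) and stationarity, $G_r$ is therefore non-degenerate for every $r\ge0$. Let
\begin{equation}\label{eq:Pi}
\Pi_rY:=Y-\Cov[Y,G_r]\,\Var[G_r]^{-1}G_r
\end{equation}
be the residual of $Y$ after regression on $G_r$. We apply $\Pi_r$ to vectors and matrices entry by entry. If $(Y,G_r)$ is centered Gaussian and $r>0$, then the law of $\Pi_rY$ is the conditional law of $Y$ given $\nabla X(r\bm e)=\nabla X(\bm 0)=\bm 0$.

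For $r\ge0$, define
\begin{gather*}
B_r:=\Pi_r\big(X_{ij}(r\bm e)\big)_{i,j<N},\qquad
\begin{pmatrix}v_r\\ Z_r\end{pmatrix}:=\Pi_rW_r,\qquad
M_r:=\begin{pmatrix}B_r&\sqrt r\,v_r\\ \sqrt r\,v_r^T&Z_r\end{pmatrix},\\
S_r:=\Pi_r\frac{X(r\bm e)+X(\bm 0)}2,\qquad
D_r:=\Pi_r\frac{X(r\bm e)-X(\bm 0)}2,\qquad T_r:=S_r-|D_r|,
\end{gather*}
where $v_r\in\R^{N-1}$ and $Z_r\in\R$. Thus $T_r$ is the smaller of the two conditioned heights. The centered Gaussian vector $(M_r,S_r,D_r)$ has dimension $L:=N(N+1)/2+2$. We denote its covariance matrix by $\Gamma_r$ and set
$$F_{u,k}(r):=\E[\phi_k(M_r);\,T_r>u],\qquad r\ge0.$$

\begin{lemma}\label{lem:rescale}
Let $X$ be qualified. Then
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $f_{u,k}(\bm t)=r\,c_u(\bm t)\,F_{u,k}(r)$ for $r=\|\bm t\|>0$;
\item $\Gamma_r$ is continuous on $[0,\infty)$, and positive definite for $r>0$;
\item $M_0=\diag(B_0,Z_0)$ and $T_0=S_0$, where $Z_0$ and $(B_0,S_0)$ are independent and non-degenerate.
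\end{enumerate}
In particular, for every $r\ge0$ we have $\Var[S_r]>0$, $P(\det M_r=0)=0$ and $P(T_r=u)=0$.
\end{lemma}

\begin{proof}
For (i), we may take $\bm t=r\bm e$. The last column of $\nabla^2X(r\bm e)$ is $\nabla X_N(r\bm e)$, and $\Pi_r\Delta_r=\bm 0$. So \eqref{eq:taylor} gives
$$\Pi_r\nabla^2X(r\bm e)=\begin{pmatrix}B_r&rv_r\\ rv_r^T&rZ_r\end{pmatrix}=K M_rK,\qquad K:=\diag(1,\dots,1,\sqrt r).$$
By Sylvester's law of inertia, $\phi_k(KM_rK)=r\,\phi_k(M_r)$.

For (ii), every variable to which $\Pi_r$ has been applied is mean square continuous in $r\ge0$, and so is $G_r$. Continuity then follows from \eqref{eq:Pi}. For $r>0$, the vector $(M_r,S_r,D_r)$ is an invertible linear image of $\Pi_r(\nabla^2X(r\bm e),X(r\bm e),X(\bm 0))$, which is non-degenerate by (4).

For (iii), the two identities are immediate. With all derivatives taken at $\bm 0$, we have $G_0=(\nabla X,\nabla X_N)$ and $W_0=\frac12\nabla X_{NN}$. Derivatives of odd and even order are independent. Hence $Z_0$ is the residual of $\frac12X_{NNN}$ on $\nabla X$ alone, and $(B_0,S_0)$ is the residual of $((X_{ij})_{i,j<N},X)$ on $\nabla X_N$ alone. The first residual involves only odd orders and the second only even orders, so they are independent. They are non-degenerate because $(X_{NNN},\nabla X)$ and $(\nabla^2X,X)$ are, by (4) and invariance under isometries.
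\end{proof}

\subsection{Covariances with the mean height}

The next lemma is needed only for high thresholds.

\begin{lemma}\label{lem:gamma}
Let $X$ be qualified and $N\ge2$. For every $r\ge0$ we have $\E[D_rS_r]=0$ and $\E[B_rS_r]=\gamma(r)I_{N-1}$, where $\gamma$ is continuous and
\begin{equation}\label{eq:gamma}
\gamma(r)=\rho'(0)+\rho'(r^2)\,\frac{\Var[X_1(r\bm e)-X_1(\bm 0)]}{\Var[X_N(r\bm e)-X_N(\bm 0)]}\qquad\text{for }r>0.
\end{equation}
\end{lemma}

\begin{proof}
By the continuity of $\Gamma_r$, we may assume $r>0$. Put $\bm t:=r\bm e$ and
$$S:=\tfrac12\big(X(\bm t)+X(\bm 0)\big),\qquad J:=X_N(\bm t)-X_N(\bm 0).$$
The reflection $s_N\mapsto r-s_N$ of $\R^N$ fixes $S$ and $J$, and changes the signs of $X(\bm t)-X(\bm 0)$ and $X_N(\bm t)+X_N(\bm 0)$. For $i<N$, the reflection $s_i\mapsto-s_i$ fixes $S$ and $J$, and changes the signs of $X_i(\bm t)$ and $X_i(\bm 0)$. Each variable whose sign changes is uncorrelated with both $S$ and $J$. So the regression of $S$ on the two gradients is its regression on $J$ alone:
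$$S_r=S-\frac{\E[SJ]}{\E[J^2]}\,J.$$
As $\Pi_r$ is an orthogonal projection, $\E[(\Pi_rY)S_r]=\E[YS_r]$. Taking $Y=X(\bm t)-X(\bm 0)$ gives $\E[D_rS_r]=0$. Now take $Y=X_{ij}(\bm t)$ with $i,j<N$. By \eqref{eq:cov},
\begin{align*}
\E[YS]&=\big(\rho'(0)+\rho'(r^2)\big)\delta_{ij},&\E[SJ]&=2r\rho'(r^2),\\
\E[YJ]&=4r\rho''(r^2)\,\delta_{ij},&\E[J^2]&=4\big(\rho'(r^2)-\rho'(0)\big)+8r^2\rho''(r^2).
\end{align*}
Therefore
$$\E[YS_r]=\left(\rho'(0)+\rho'(r^2)\,\frac{\E[J^2]-8r^2\rho''(r^2)}{\E[J^2]}\right)\delta_{ij}.$$
The numerator equals $4(\rho'(r^2)-\rho'(0))=\Var[X_1(\bm t)-X_1(\bm 0)]$.
\end{proof}

\section{Asymptotic Behavior as $r\to0$}\label{sec:r}

\subsection{Main Result 1}

The densities corresponding to a positive and to a negative Hessian determinant are
$$f_{u,+}:=\sum_{k\text{ even}}f_{u,k},\qquad f_{u,-}:=\sum_{k\text{ odd}}f_{u,k}.$$
The following is the first main theorem of \cite{MQS}, including its extension to $N=1$, with the perturbation condition \cite[Definition 2.6]{MQS} removed.

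\begin{theorem}\label{thm:1}
Let $X$ be qualified and $N\ge1$. For every $u\in\R$,
$$\lim_{\|\bm t\|\to0}\frac{f_{u,+}(\bm t)}{f_{u,-}(\bm t)}=1.$$
\end{theorem}

\subsection{Preparatory results for the proof of Theorem \ref{thm:1}}

Let $\Gamma_r^{1/2}$ be the non-negative square root of $\Gamma_r$, which is also continuous in $r\ge0$. For $\bm y\in\R^L$, write
$$\Gamma_r^{1/2}\bm y=:\big(M_r(\bm y),S_r(\bm y),D_r(\bm y)\big).$$
These functions are linear in $\bm y$ and jointly continuous in $(r,\bm y)$. Let $B_r(\bm y)$ be the upper left $(N-1)\times(N-1)$ block of $M_r(\bm y)$, and let $T_r(\bm y):=S_r(\bm y)-|D_r(\bm y)|$. If $\bm\xi$ has the standard Gaussian density $p_L$ on $\R^L$, then $\Gamma_r^{1/2}\bm\xi$ has the law of $(M_r,S_r,D_r)$. Thus
\begin{equation}\label{eq:int}
F_{u,k}(r)=\int_{T_r(\bm y)>u}\phi_k(M_r(\bm y))\,p_L(\bm y)\,d\bm y.
\end{equation}
Finally, put $b_{u,-1}:=b_{u,N}:=0$ and
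$$b_{u,j}:=\tfrac12\,\E|Z_0|\cdot\E[\phi_j(B_0);\,S_0>u],\qquad 0\le j\le N-1.$$
When $N=1$, the matrix $B_0$ is empty and $\phi_0(B_0)=1$.

\begin{lemma}\label{lem:F}
Let $X$ be qualified, $u\in\R$ and $0\le k\le N$. Then $F_{u,k}$ is continuous and positive on $[0,\infty)$, and
\begin{equation}\label{eq:F0}
F_{u,k}(0)=b_{u,k-1}+b_{u,k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $r\to r_0\ge0$ in \eqref{eq:int}. The integrand, including the indicator of the domain, converges to its value at $r_0$ outside the null set $\{\bm y:T_{r_0}(\bm y)=u\}$. It is bounded by a constant times $\|\bm y\|^Np_L(\bm y)$. Dominated convergence gives continuity.

Since $M_0=\diag(B_0,Z_0)$,
$$\phi_k(M_0)=\max(-Z_0,0)\,\phi_{k-1}(B_0)+\max(Z_0,0)\,\phi_k(B_0).$$
The variable $Z_0$ is symmetric and independent of $(B_0,S_0)$, and $T_0=S_0$. This gives \eqref{eq:F0}.

By Lemma \ref{lem:rescale}, $Z_0$ and $(B_0,S_0)$ have everywhere positive densities. So $b_{u,j}>0$ for $0\le j\le N-1$, and $F_{u,k}(0)>0$. For $r>0$, the vector $(M_r,S_r,D_r)$ has an everywhere positive density, so $F_{u,k}(r)>0$.
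\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

\begin{proof}
By Lemma \ref{lem:rescale}(i) and Lemma \ref{lem:F},
$$\lim_{\|\bm t\|\to0}\frac{f_{u,+}(\bm t)}{f_{u,-}(\bm t)}=\frac{\sum_{k\text{ even}}(b_{u,k-1}+b_{u,k})}{\sum_{k\text{ odd}}(b_{u,k-1}+b_{u,k})}.$$
Both sums equal $b_{u,0}+\dots+b_{u,N-1}>0$.
\end{proof}

\section{Asymptotic Behavior as $u\to\infty$}\label{sec:u}

\subsection{Main Result 2}

For $N\ge2$ and $\bm t\ne\bm 0$, the relative weight of the low indices is
$$\Psi_u(\bm t):=\frac{\sum_{k=0}^{N-2}f_{u,k}(\bm t)}{f_{u,N-1}(\bm t)+f_{u,N}(\bm t)}.$$
We work on a ball whose radius $\delta>0$ satisfies
\begin{equation}\label{eq:mono}
\rho'(x)\le0\qquad\text{for all }x\in(0,\delta^2].
\end{equation}
Every sufficiently small $\delta$ has this property, since $\rho'(0)<0$.

\begin{theorem}\label{thm:2}
Let $X$ be qualified and $N\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
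\item For every $u\in\R$, the function $\Psi_u$ extends continuously to $\R^N$. In particular, $\Psi_u(\bm 0):=\lim_{\|\bm t\|\to0}\Psi_u(\bm t)$ exists.
\item If $\delta$ satisfies \eqref{eq:mono}, there are constants $C,c>0$, depending only on $N$, $\rho$ and $\delta$, such that
$$\max_{\|\bm t\|\le\delta}\Psi_u(\bm t)\le Ce^{-cu^2}\qquad\text{for all }u\ge1.$$
\end{enumerate}
\end{theorem}

This contains the second main theorem of \cite{MQS}, which asserts (i) for $u>0$ and that the maximum in (ii) tends to $0$. That theorem assumes \eqref{eq:mono} with strict inequality. It also assumes the perturbation condition, that $\rho\in C^4[0,\delta^2]$, and a further inequality involving $\rho'$ and $\rho''$.

\subsection{Preparatory results for the proof of Theorem \ref{thm:2}}

Write $S_r(\bm y)=\langle\bm a_r,\bm y\rangle$, so that $\|\bm a_r\|^2=\Var[S_r]>0$, and define
$$\bm y_r:=\frac{\bm a_r}{\|\bm a_r\|^2},\qquad q_r(\bm y):=\|\bm y\|^2-\|\bm y_r\|^2.$$
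Then $\bm y_r$ is the point of the hyperplane $\{\bm y:S_r(\bm y)=1\}$ nearest to the origin, and it is continuous in $r\ge0$.

\begin{lemma}\label{lem:gap}
Let $X$ be qualified, let $N\ge2$, and assume \eqref{eq:mono}. There is $\varepsilon>0$ such that, for all $r\in[0,\delta]$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if $T_r(\bm y)>1$ and $q_r(\bm y)<2\varepsilon$, then $M_r(\bm y)$ has at least $N-1$ negative eigenvalues;
\item the open set $U_r:=\{\bm y:T_r(\bm y)>1,\ q_r(\bm y)<\varepsilon\}$ is not empty.
\end{enumerate}
\end{lemma}

\begin{proof}
Every linear form $\ell$ on $\R^L$ satisfies $\ell(\bm a_r)=\E[\ell(\bm\xi)S_r(\bm\xi)]$. So Lemma \ref{lem:gamma} gives
$$D_r(\bm y_r)=0,\qquad T_r(\bm y_r)=1,\qquad B_r(\bm y_r)=\frac{\gamma(r)}{\|\bm a_r\|^2}\,I_{N-1}.$$
By \eqref{eq:gamma}, \eqref{eq:mono} and continuity, $\gamma\le\rho'(0)<0$ on $[0,\delta]$. Hence $B_r(\bm y)$ is negative definite along the compact curve $\{(r,\bm y_r):0\le r\le\delta\}$. Negative definiteness is an open condition. So there is $\varepsilon>0$ such that $B_r(\bm y)$ is negative definite whenever $r\in[0,\delta]$ and $\|\bm y-\bm y_r\|^2<2\varepsilon$.

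If $T_r(\bm y)>1$, then $S_r(\bm y)>1$, that is, $\langle\bm y-\bm y_r,\bm y_r\rangle>0$. Consequently
$$\|\bm y-\bm y_r\|^2=q_r(\bm y)-2\langle\bm y-\bm y_r,\bm y_r\rangle<q_r(\bm y).$$
Under the hypotheses of (i), $M_r(\bm y)$ is therefore negative definite on a subspace of dimension $N-1$, which proves (i). For (ii), $U_r$ contains $\lambda\bm y_r$ when $\lambda>1$ is close enough to $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

\begin{proof}
By Lemma \ref{lem:rescale}(i), for $r=\|\bm t\|>0$,
$$\Psi_u(\bm t)=\frac{\sum_{k=0}^{N-2}F_{u,k}(r)}{F_{u,N-1}(r)+F_{u,N}(r)}.$$
By Lemma \ref{lem:F}, the right-hand side is continuous on $[0,\infty)$. This proves (i) and extends the formula to $r=0$.

For (ii), let $u\ge1$ and $r=\|\bm t\|\in[0,\delta]$. Replacing $\bm y$ by $u\bm y$ in \eqref{eq:int} gives
$$F_{u,k}(r)=u^{N+L}e^{-(u^2-1)\|\bm y_r\|^2/2}\int_{T_r(\bm y)>1}\phi_k(M_r(\bm y))\,e^{-(u^2-1)q_r(\bm y)/2}\,p_L(\bm y)\,d\bm y.$$
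The factor in front of the integral does not depend on $k$ and cancels in $\Psi_u$. For $k\le N-2$, Lemma \ref{lem:gap}(i) shows that only points with $q_r(\bm y)\ge2\varepsilon$ contribute. In the denominator we keep only the points of $U_r$. There $q_r(\bm y)<\varepsilon$ and, by the same lemma, $(\phi_{N-1}+\phi_N)(M_r(\bm y))=|\det M_r(\bm y)|$. Hence
$$\Psi_u(\bm t)\le e^{-(u^2-1)\varepsilon/2}\,\frac{\E|\det M_r|}{m(r)},\qquad\text{where }m(r):=\int_{U_r}|\det M_r(\bm y)|\,p_L(\bm y)\,d\bm y.$$

It remains to bound the last ratio, which does not involve $u$, on $[0,\delta]$. Its numerator is bounded because $\Gamma_r$ is. We have $m(r)>0$, since $U_r$ is open and non-empty and $\det M_r(\bm y)\ne0$ for almost every $\bm y$. A point of $U_{r_0}$ lies in $U_r$ for all $r$ near $r_0$, so $m$ is lower semicontinuous by Fatou's lemma. Thus $m$ has a positive minimum on $[0,\delta]$, and (ii) holds with $c=\varepsilon/2$.
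\end{proof}

\subsection{A Corollary of the Main Results}

The concluding corollary of \cite{MQS} now holds for every qualified field.

\begin{corollary}
Let $X$ be qualified and $N\ge2$. Then
$$\lim_{u\to\infty}\lim_{\|\bm t\|\to0}\frac{f_{u,N}(\bm t)}{f_{u,N-1}(\bm t)+f_{u,N}(\bm t)}=\frac12.$$
\end{corollary}

\begin{proof}
By Lemma \ref{lem:F}, the inner limit equals
$$\frac{b_{u,N-1}}{b_{u,N-2}+2b_{u,N-1}}=\frac12-\frac12\cdot\frac{b_{u,N-2}}{F_{u,N-1}(0)+F_{u,N}(0)}.$$
Since $0\le b_{u,N-2}\le F_{u,N-2}(0)$, the last fraction lies between $0$ and $\Psi_u(\bm 0)$. It tends to $0$ by Theorem \ref{thm:2}(ii), applied with a small $\delta$.
\end{proof}

\begin{remark}
The corollary concerns only the index at $\bm t$, but the same construction identifies both indices. The counterpart of \eqref{eq:taylor} at the origin is
$$\nabla X_N(\bm 0)=\Delta_r-r\int_0^1(1-s)\nabla X_{NN}(sr\bm e)\,ds.$$
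So, as $r\to0$, the matrix $K^{-1}\big(\Pi_r\nabla^2X(\bm 0)\big)K^{-1}$ tends in mean square to $\diag(B_0,-Z_0)$, while $M_r$ tends to $\diag(B_0,Z_0)$. Both limits are almost surely invertible. Their indices differ by one, and they are $N-1$ and $N$ exactly when $B_0$ is negative definite. The weights $|\det M_r|$ are bounded in $L^2$ near $r=0$, so we may pass to the limit under the expectation. The proportion of $\sum_kf_{u,k}(\bm t)$ that comes from pairs consisting of a local maximum and a saddle of index $N-1$ thus tends, as $\|\bm t\|\to0$, to
$$\frac{b_{u,N-1}}{b_{u,0}+\dots+b_{u,N-1}}\ge1-2\Psi_u(\bm 0),$$
where the inequality follows from \eqref{eq:F0}. This limit tends to $1$ as $u\to\infty$.
\end{remark}

\end{document}
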